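# A Central Limit Theorem for the Plans and Weights of Partial Optimal Transport in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

In partial domain adaptation (PDA), only part of a labeled source sample is relevant to the unlabeled target sample. Partial optimal transport selects that part: the transport plan aligns the two samples, and its source marginal weights the training loss. For continuous multivariate features, the sampling distribution of this plan has remained unknown, even when all mass is transported. In this work, we determine it for the quadratic cost when each target point is matched to its own source point. We show that smooth statistics of the unregularized plan concentrate around their mean at rate $n^{-1/2}$ in every dimension, with no regularity assumption on the population transport map. When this map is regular and nondegenerate, we prove a central limit theorem whose variance is given by a linearized Monge–Ampère equation. Under covariate shift with enough source mass, the weighted source loss therefore fluctuates exactly like the loss on a labeled target sample. The proofs rest on a negative correlation property of random matchings, which we derive from Alexandrov's inequality for permanents.

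## 1. Introduction

A learner in unsupervised domain adaptation sees labels only in a source domain, but is evaluated in a target domain. In PDA, the source also contains classes that never occur in the target (Cao et al., 2018). The learner must therefore decide which source points to use.

Naram et al. (2025) base this decision on partial optimal transport. They bound the target loss by a weighted source loss, a partial Wasserstein distance and further terms, where the weights are the source marginal of the optimal plan. Their bounds motivate the weights, but do not describe their statistical behavior. One would like to know what the weighted loss estimates, how much it varies between samples, and whether it supports inference on the target risk.

Two older problems stand in the way. The first is the large-sample theory of optimal pair matching without replacement (Rosenbaum, 1989), with multivariate covariates and samples of comparable size. The second is the limit law of the empirical optimal transport plan itself. In dimension $d\ge3$, each matched pair is displaced from the population plan by about $n^{-1/d}$. Even the second-order error of a linearization, which is $n^{-2/d}$, exceeds $n^{-1/2}$ once $d\ge5$. Furthermore, moving one point may reassign many pairs, so bounded-difference arguments do not apply to the plan.

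In this work, we obtain limit theorems for both problems in every dimension.

**Contributions.** For the partial transport plan between two independent samples, we prove that:

- smooth statistics deviate from their mean by $O(n^{-1/2})$, even if the population map is discontinuous;
- under a regularity condition, they are asymptotically linear and Gaussian, with explicit influence functions;
- in two principal regimes, their bias is of order $n^{-\min\{1,2/d\}}$ or smaller, up to logarithms;
- the weighted source loss is asymptotically Gaussian, and yields confidence intervals for the target risk when $d\le3$.

The limit theorem covers ordinary optimal transport, a source that dominates the target, and a source that is exhausted in part of the space.

## 2. Related Work

Optimal transport was brought to domain adaptation by Courty et al. (2017). The theory of the partial problem is due to Caffarelli & McCann (2010) and Figalli (2010). Nguyen et al. (2022) applied it to PDA with a squared feature distance, and Naram et al. (2025) used its marginals as weights. The mean of the empirical plan is the expected mini-batch plan, whose convergence is studied by Boïté et al. (2026) and, in the semidiscrete case, by Jeon (2026).

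Without a capacity constraint, transport weights reduce to nearest-neighbor weights, for which limit theorems are available (Abadie & Imbens, 2006; Lang et al., 2026). For matching without replacement, Abadie & Imbens (2012) prove asymptotic normality when the matching discrepancies are negligible. Sävje (2022) shows that such matching can be inconsistent when the controls are locally outnumbered. Guo & Rothenhäusler (2023) show that the discrepancies of optimal matching can invalidate standard tests.

Central limit theorems for the optimal transport *cost* in general dimension go back to del Barrio & Loubes (2019). The degenerate case of a uniform sample on the torus was recently treated by Feng & Mordant (2026) and Feng (2026). For *plans and maps*, the results surveyed by del Barrio et al. (2025) concern one dimension, discrete or semidiscrete problems (Klatt et al., 2022; Sadhu et al., 2024), smoothed densities (Manole et al., 2023), or regularized transport. For the unregularized plan between continuous distributions, Manole et al. (2024) obtain the mean squared displacement error $n^{-2/d}$. We are not aware of an earlier limit law for this plan that holds in every dimension.

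The closest result is that of Harchaoui et al. (2024), who prove a central limit theorem for a Gibbs average over matchings at a fixed positive temperature. We use the same Gibbs measure, but our estimates are uniform as the temperature vanishes. They rely on the observation of Bapat (1988) that the logarithm of a permanent is a conditionally negative definite kernel in two of its rows. Linearizing the Monge–Ampère equation is a familiar idea in random matching (Caracciolo et al., 2014; Ambrosio et al., 2019).

## 3. Theoretical Results

We set up the problem in Section 3.1, describe the fluctuations of the plan in Section 3.2, and bound its bias in Section 3.3. The proofs are in the appendices.

### 3.1. Problem Setup

Fix a feature extractor with values in $\mathbb R^d$. We observe independent source features $X_1,\dots,X_n\sim P$ and target features $Y_1,\dots,Y_m\sim Q$, with empirical measures $P_n$ and $Q_m$. Here, $m=\beta n$ for a fixed rational $\beta\in(0,1]$.

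Throughout, $\mathcal X,\mathcal Y\subset\mathbb R^d$ are bounded connected open sets with Lipschitz boundary. The laws $P$ and $Q$ are supported on $\bar{\mathcal X}$ and $\bar{\mathcal Y}$, where they have positive $C^1$ densities $f$ and $g$. Let $c(x,y)=\frac12|x-y|^2$, and write $\pi\varphi=\int\varphi\,d\pi$. Constants $C$ may depend on $d$, $P$, $Q$ and $\beta$, but not on $n$.

**Definition 3.1.** The population plan $\pi$ minimizes $\int c\,d\pi$ over all measures whose second marginal is $Q$ and whose first marginal $\rho$ satisfies $\rho\le P/\beta$. The empirical plan $\hat\pi$ solves the same problem for $P_n$ and $Q_m$.

Almost surely,
$$\hat\pi=\frac1m\sum_{j=1}^m\delta_{(X_{\sigma(j)},Y_j)},$$
where $\sigma$ is the unique injection minimizing $\sum_jc(X_{\sigma(j)},Y_j)$. The weight $p_i$ equals $1/m$ if $X_i$ is used, and zero otherwise. This is the transport problem of Naram et al. (2025) with $\alpha=1$ and $\beta=n_t/n_s$, and with the distance squared. For $\beta=1$, it is ordinary optimal transport.

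Following Caffarelli & McCann (2010), add a point $\star$ with $c(\cdot,\star)=0$. The problem becomes ordinary transport from $P$ to $\beta Q+(1-\beta)\delta_\star$. Kantorovich duality then gives locally Lipschitz functions on $\mathbb R^d$ with
$$u(x)=\max\Big\{0,\max_{y\in\bar{\mathcal Y}}\big(v(y)-c(x,y)\big)\Big\},\qquad v(y)=\min_{x\in\bar{\mathcal X}}\big(c(x,y)+u(x)\big),\tag{1}$$
and $\pi c=Qv-Pu/\beta$. The plan $\pi$ is unique and is concentrated on the graph of $T(y)=y-\nabla v(y)$. If $\beta=1$, we add a constant so that $u>0$ on $\bar{\mathcal X}$.

We also write $\rho$ for the density of $\rho$, and define
$$\mathcal U=\{x\in\bar{\mathcal X}:u(x)>0\},\qquad\mathcal N=\{x\in\mathcal X:\beta\rho(x)<f(x)\}.$$
The source is exhausted on $\mathcal U$, where $\beta\rho=f$ almost everywhere. It has spare mass on $\mathcal N$.

### 3.2. Fluctuations of the Plan

Let $\|\varphi\|_{C^k}$ be the supremum of the norms of the derivatives of $\varphi:\mathbb R^{2d}\to\mathbb R$ up to order $k$. Our first result needs no further assumption.

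**Theorem 3.2 (Parametric concentration).** For every $d\ge1$ and every $\varphi\in C^2$,
$$\mathbb E\,|\hat\pi\varphi-\mathbb E\hat\pi\varphi|\le\frac{C\,\|\varphi\|_{C^2}}{\sqrt n}.$$

See Appendix B for the proof. The rate is attained by any function of $y$ alone that is not constant on $\mathcal Y$.

To identify the limit, we need the population problem to be nondegenerate. Let $\mathcal H$ be the closure in $H^1(\mathcal X)$ of the functions in $C^1(\bar{\mathcal X})$ whose support lies in $\mathcal U$.

**Assumption 3.3.**

1. The set $\mathcal X$ is convex, and $R(x)=x+\nabla u(x)$ is Lipschitz and strongly monotone on $\mathcal X$.
2. Every function in $H^1(\mathcal X)$ that vanishes almost everywhere on $\mathcal N$ belongs to $\mathcal H$.

The first condition is the usual curvature assumption of statistical optimal transport (Manole et al., 2024). It makes $R$ a bi-Lipschitz map from the support of $\rho$ onto $\bar{\mathcal Y}$, with inverse $T$. The symmetric matrix $M=DR$ then has eigenvalues bounded above and away from zero. The second condition is strict complementarity, as in the sensitivity theory of obstacle problems (Mignot, 1976).

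Both conditions hold in the following cases.

- *Ordinary transport.* Here $\beta=1$, and both domains are smooth and uniformly convex (Caffarelli, 1996). Then $\mathcal H=H^1(\mathcal X)$.
- *A dominating source.* Here $\mathcal X$ is convex, $\mathcal Y\subset\mathcal X$, and $\beta g<f$ on $\mathcal Y$. Then $u=0$, $\rho=Q$ and $\mathcal H=\{0\}$.
- *A locally exhausted source.* For example, let $\beta<1$, let $\mathcal X=\mathcal Y$ be the unit ball, let $f$ be constant, and let $g$ be radial and strictly decreasing with $\beta g(0)>f$. Then $\mathcal U$ is the centered ball with $P(\mathcal U)=\beta Q(\mathcal U)$, the map $R$ is the radial rearrangement on $\mathcal U$ and the identity outside, and $\mathcal H=H_0^1(\mathcal U)$.

Given $\varphi$, let $A\in\mathcal H$ solve
$$\int_{\mathcal X}\nabla a\cdot M^{-1}\big(\nabla A(x)-\nabla_x\varphi(x,Rx)\big)\,dP(x)=0\qquad\text{for all }a\in\mathcal H,\tag{2}$$
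and set $B(y)=\varphi(Ty,y)-A(Ty)$. By the Lax–Milgram theorem, $A$ exists and is unique, up to a constant when $\beta=1$.

**Theorem 3.4 (Central limit theorem).** Let Assumption 3.3 hold. For every $d\ge1$ and every $\varphi\in C^2$,
$$\hat\pi\varphi-\mathbb E\hat\pi\varphi=\frac1\beta(P_n-P)A+(Q_m-Q)B+\frac{e_n(\varphi)}{\sqrt m},\qquad\mathbb E|e_n(\varphi)|\to0.$$
In particular,
$$\sqrt m\,(\hat\pi\varphi-\mathbb E\hat\pi\varphi)\Rightarrow N(0,V(\varphi)),\qquad V(\varphi)=\frac1\beta\operatorname{Var}_P(A)+\operatorname{Var}_Q(B).$$
Moreover, $\mathbb E\sup\{|e_n(\varphi)|:\|\varphi\|_{C^{2d+3}}\le1\}\to0$.

See Appendix C for the proof. For $\varphi=c$, one finds $A=-u$ and $B=v$, which for $\beta=1$ is the limit of del Barrio & Loubes (2019).

The weights correspond to functions $\varphi(x)$ of the source alone. In that case, $\varphi-A$ agrees with $\varphi$ where the source has spare mass, and is harmonic for the operator $\operatorname{div}(fM^{-1}\nabla\,\cdot\,)$ where the source is exhausted. Thus, a sampling error in $\mathcal N$ is absorbed on the spot. An error in $\mathcal U$ is passed to the free boundary according to harmonic measure.

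The idea of the proof is as follows. We replace the statistic by a difference quotient of optimal costs and reveal the sample one point at a time. The effect of one point can be measured by moving all unrevealed points together. Their responses are negatively correlated on average, which makes the martingale increments compact as functions of the revealed point. Exchangeability then forces every limit of these increments to solve (2).

### 3.3. Bias

**Theorem 3.5 (Bias).** Let $\varphi\in C^2$, and suppose that one of the following holds:

1. $\mathcal Y\subset\mathcal X$ and $\beta g\le(1-\gamma)f$ on $\mathcal Y$ for some $\gamma>0$;
2. $\beta=1$, Assumption 3.3 holds, and $\nabla A$ is Lipschitz.

Then $|\mathbb E\hat\pi\varphi-\pi\varphi|=O\big(n^{-\min\{1,2/d\}}\log^3n\big)$.

See Appendix D for the proof. In these cases, Theorem 3.4 can be centered at $\pi\varphi$ when $d\le3$. This fails in general for $d\ge4$. Indeed, in the first case $\pi c=0$, whereas nearest-neighbor distances give $\mathbb E\hat\pi c\ge n^{-2/d}/C$.

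## 4. Consequences for PDA: The Weighted Source Loss

Fix a hypothesis $w$, and let $L_i\in[0,1]$ be its loss on the $i$th labeled source example. The pairs $(X_i,L_i)$ are i.i.d. and independent of the target sample. Define
$$\hat L=\sum_{i=1}^np_iL_i,\qquad\bar\ell(x)=\mathbb E[L_1\mid X_1=x].$$

**Corollary 4.1.** Let Assumption 3.3 hold, and let $\bar\ell$ extend to a $C^2$ function. Then $\mathbb E\hat L\to\int\bar\ell\,d\rho$, and
$$\sqrt m\,(\hat L-\mathbb E\hat L)\Rightarrow N\Big(0,\ V(\bar\ell)+\int\operatorname{Var}(L_1\mid X_1=x)\,d\rho(x)\Big).$$
Suppose also that the first condition of Theorem 3.5 holds, and that the law of the label given a feature in $\mathcal Y$ is the same in both domains. Then the limiting variance equals the variance of the loss of $w$ in the target domain. If this variance is positive and $d\le3$, the target risk $L_Q(w)$ satisfies
$$\frac{\sqrt m\,\big(\hat L-L_Q(w)\big)}{\big(\sum_ip_i(L_i-\hat L)^2\big)^{1/2}}\Rightarrow N(0,1).$$

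See Appendix E for the proof. With a dominating source, the weighted loss thus behaves like the loss on $m$ labeled target examples, up to a deterministic bias. Outlier classes located outside $\mathcal Y$ do not affect the limit. If the source is exhausted somewhere, the weighted loss estimates the risk under $\rho$ instead of $Q$, and (2) gives its variance.

## 5. Conclusion

We have shown that the unregularized partial transport plan has Gaussian fluctuations at the parametric rate in every dimension. The dimension affects the rate only through the bias. Averaging independent mini-batches leaves this bias unchanged, so Theorem 3.5 also bounds the systematic error of mini-batch weights in terms of the batch size.

Our results concern a fixed feature map, the quadratic cost, and one-to-one matchings of all target points. They do not cover the unsquared distance used by Naram et al. (2025), for which the population plan need not be unique. Nor do they cover $\alpha<1$ or source and target atoms of unequal mass. The last case would require a substitute for Lemma B.1.

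## A. Preliminaries

Let $\Omega$ stand for $\mathcal X$ or $\mathcal Y$. We write $\|\cdot\|$ for the Lebesgue $L^2(\Omega)$ norm, and $\|\zeta\|_\circ=\min_{t\in\mathbb R}\|\zeta-t\|$. We use four standard facts.

**(F1) Alexandrov's inequality** (van Lint, 1981). Let $\operatorname{per}(a,b)$ be the permanent of a square matrix with rows $a$, $b$ and fixed further rows with positive entries. If $e$ has positive entries, then $\operatorname{per}(a,e)^2\ge\operatorname{per}(a,a)\operatorname{per}(e,e)$ for all real vectors $a$.

**(F2) The divergence equation** (Galdi, 2011, Section III.3). There is a bounded linear map $\mathcal B$ from the mean-zero functions in $L^2(\Omega)$ to $H_0^1(\Omega;\mathbb R^d)$ with $\operatorname{div}\mathcal Bh=h$. We also use Hardy's inequality, $\|\xi/\operatorname{dist}(\cdot,\partial\Omega)\|\le C\|\nabla\xi\|$ for $\xi\in H_0^1$.

**(F3) A martingale inequality** (Burkholder & Gundy, 1970). The $L^1$ norm of a sum of martingale differences is at most a universal constant times the expected square root of the sum of their conditional variances.

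**(F4) Stability.** If the marginals converge weakly to $P$ and $Q$ and the mass parameter converges to $\beta$, then feasible plans with cost within $o(1)$ of the optimum converge weakly to $\pi$. This follows from the uniqueness of $\pi$ and the weak continuity of the optimal cost on compact spaces. It holds for every real $\beta\in(0,1]$.

For $\zeta\in L^2(\Omega)$, define the seminorm
$$|\zeta|_*=\sup_{\xi\in H_0^1(\Omega;\mathbb R^d)}\frac{|\int\zeta\operatorname{div}\xi|}{(\|\xi\|\,\|\nabla\xi\|)^{1/2}}.$$
It suffices to take $\xi\in C_c^\infty$, and the seminorm is finite on $H^1$. Let $\eta_\delta$ be a standard mollifier of radius $\delta$, and let $\Omega_\delta=\{z\in\Omega:\operatorname{dist}(z,\partial\Omega)>\delta\}$.

**Lemma A.1.** We have $\|\zeta\|_\circ\le C|\zeta|_*$. For $0<\delta\le1$, we also have
$$\|\zeta\|_\circ\le C\sqrt\delta\,|\zeta|_*+C\delta^{-d/2}\int_{\Omega_{2\delta}}\Big|\int\zeta(x)\nabla\eta_\delta(x-z)\,dx\Big|\,dz.$$

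*Proof.* We may assume that $\zeta$ has mean zero. Put $\xi=\mathcal B\zeta$, extended by zero. Then $\|\zeta\|^2=\int\zeta\operatorname{div}\xi$ and $\|\xi\|+\|\nabla\xi\|\le C\|\zeta\|$, which gives the first claim.

Let $\xi_1=\eta_\delta*(\xi1_{\Omega_{3\delta}})$ and $\xi_2=\eta_\delta*\xi_1$. Hardy's inequality gives $\|\xi1_{\Omega\setminus\Omega_{3\delta}}\|\le C\delta\|\zeta\|$. Hence
$$\|\xi-\xi_2\|\le C\delta\|\zeta\|,\qquad\|\nabla\xi_2\|\le C\|\zeta\|,\qquad\|\xi_1\|_\infty\le C\delta^{-d/2}\|\zeta\|.$$
The first two bounds control $\int\zeta\operatorname{div}(\xi-\xi_2)$. The third controls $\int\zeta\operatorname{div}\xi_2$, since $\xi_1$ vanishes outside $\Omega_{2\delta}$. ∎

**Lemma A.2** (Shapley, 1962). Fix the targets and any cost. Let $F(I)$ be the optimal cost with source set $I$, where $|I|\ge m$. If $F(I\cup\{x\})=F(I)$, then $F(K\cup\{x\})=F(K)$ for every $K\supset I$.

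*Proof.* Superimpose optimal matchings for $I$ and for $K\cup\{x\}$, where $x\notin K$. If the second does not use $x$, we are done. Otherwise, $x$ starts an alternating path whose other source points lie in $I$. Exchanging the two matchings along this path gives $F(I\cup\{x\})+F(K)\le F(I)+F(K\cup\{x\})$. ∎

## B. Proof of Theorem 3.2

### B.1. Perturbed and Randomized Matchings

After a cutoff and a rescaling, we may assume that $|\varphi|$, $|\nabla\varphi|$ and the operator norm of $\nabla^2\varphi$ are at most one. Let $n\ge4$, and set
$$\kappa=\frac1{8d+16},\qquad\theta=n^{-1/2-\kappa}.$$
For $s\in[0,\theta]$, define
$$c_s=c+s\varphi,\qquad H_s(\sigma)=\sum_jc_s(X_{\sigma(j)},Y_j),\qquad F_s=\min_\sigma H_s(\sigma).$$
Since $s\le1/2$,
$$|\nabla_yc_s(x,y)-\nabla_yc_s(x',y)|\ge\tfrac12|x-x'|.\tag{3}$$
If $\sigma(j)\ne\sigma'(j)$, the difference $H_s(\sigma)-H_s(\sigma')$ therefore has a nonvanishing gradient in $Y_j$. Hence the minimizer $\sigma_s$ is almost surely unique. Let $\hat\pi_s$ be its plan, and put
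$$S_s=m\hat\pi_s\varphi,\qquad D=\frac{F_\theta-F_0}\theta=\frac1\theta\int_0^\theta S_s\,ds,\qquad J=\frac{\hat\pi_\theta-\hat\pi_0}\theta.$$
Concavity of $s\mapsto F_s$ gives $S_\theta\le D\le S_0$.

For $\tau>0$, consider the Gibbs measure on injections that is proportional to $e^{-H_s(\sigma)/\tau}$. We denote its mean, variance and covariance by $\langle\cdot\rangle$, $\operatorname{Var}_\tau$ and $\operatorname{Cov}_\tau$. The symbol $\mathbb E$ always refers to the sample. As $\tau\to0$, the Gibbs measure concentrates on $\sigma_s$. For a sample point $z$, let $z^\sigma$ be its partner, with $z^\sigma=\star$ if $z$ is unused.

**Lemma B.1 (Negative correlation).** Let $z_1,z_2$ be two points of the same sample, and fix all other points. For every bounded measurable $\psi$,
$$\mathbb E_{z_1,z_2}\operatorname{Cov}_\tau\big(\psi(z_1,z_1^\sigma),\psi(z_2,z_2^\sigma)\big)\le0.$$

*Proof.* Add $n-m$ copies of $\star$, with zero cost, to the targets. The Gibbs measure on bijections induces the one on injections. Let $o_1,\dots,o_n$ be the points on the side opposite to $z_1,z_2$. Let $a(z,t)$ be the vector with entries $\exp(-c_s(z,o_k)/\tau+t\psi(z,o_k))$, where the arguments of $c_s$ are taken in the appropriate order. The covariance equals
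$$\partial_t\partial_{t'}\log\operatorname{per}\big(a(z_1,t),a(z_2,t')\big)\big|_{t=t'=0},$$
where the remaining rows of the permanent belong to the fixed points.

Let $e$ be the all-ones vector. By (F1),
$$k(a,b)=1-\frac{\operatorname{per}(a,b)\operatorname{per}(e,e)}{\operatorname{per}(a,e)\operatorname{per}(b,e)}$$
is a positive semidefinite kernel on positive vectors. Since $k(a,a)<1$, we have $|k|<1$. By the Schur product theorem, $K=-\log(1-k)=\sum_{r\ge1}k^r/r$ is also positive semidefinite.

Now $\log\operatorname{per}(a,b)+K(a,b)$ is a function of $a$ plus a function of $b$. So the covariance is $-\partial_t\partial_{t'}K(a(z_1,t),a(z_2,t'))$ at $t=t'=0$. This mixed derivative of $K$ is a limit of second differences, each of which is a positive semidefinite kernel in $(z_1,z_2)$. It is therefore a bounded positive semidefinite kernel. Such a kernel has nonnegative mean at an i.i.d. pair, as one sees by summing it over all pairs of a large i.i.d. sample. ∎

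Next, vary one sample point $z\in\bar\Omega$ and keep the others fixed. Put
$$G(z)=\langle\nabla_zH_s\rangle,\qquad\Lambda(z)=\tau^{-1}\operatorname{tr}\operatorname{Cov}_\tau(\nabla_zH_s).$$
Then $|G|\le C$, and differentiation gives
$$0\le\Lambda=\langle\Delta_zH_s\rangle-\operatorname{div}G\le2d-\operatorname{div}G.\tag{4}$$
Integrating by parts, we find, for $\xi\in C_c^\infty(\Omega;\mathbb R^d)$,
$$\int_\Omega\Lambda\le C,\qquad\int_\Omega|\xi|^2\Lambda\le C\|\xi\|\,\|\nabla\xi\|.\tag{5}$$
These bounds are uniform in $s$, $\tau$ and the other points.

Define $\chi(\psi)=\tau^{-1}\operatorname{Var}_\tau\big(\sum_j\psi(X_{\sigma(j)},Y_j)\big)$.

**Lemma B.2.** If $\psi$ is bounded, measurable and $L$-Lipschitz in $x$, then $\mathbb E\chi(\psi)\le CL^2n$ and $\mathbb E|J\psi|\le CL$.

*Proof.* Lemma B.1 removes the cross terms, so
$$\mathbb E\chi(\psi)\le\frac m\tau\,\mathbb E\operatorname{Var}_\tau\psi(X_{\sigma(m)},Y_m).\tag{6}$$
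Write the variance using two independent copies of $\sigma$. By (3), the right side of (6) is at most $4mL^2\,\mathbb E\Lambda(Y_m)$. Now (5) gives the first claim.

We have $\partial_s\langle\sum_j\psi\rangle=-\tau^{-1}\operatorname{Cov}_\tau(\sum_j\varphi,\sum_j\psi)$. Integrate over $s$, apply Cauchy–Schwarz, use the first claim for $\varphi$, and let $\tau\to0$. This gives
$$\mathbb E|J\psi|\le C\limsup_{\tau\to0}\sup_s\big(\mathbb E\chi(\psi)/n\big)^{1/2},\tag{7}$$
and the second claim follows. ∎

In particular,
$$\mathbb E|S_0-D|\le m\theta\,\mathbb E|J\varphi|\le Cn^{1/2-\kappa}.\tag{8}$$
It therefore suffices to study $D$.

### B.2. Conditional Influence Functions

Let $\mathcal F_{k,l}$ be generated by $X_1,\dots,X_k$ and $Y_1,\dots,Y_l$. The source and target *influence functions* of a statistic $Z$ are
$$\zeta^X_{k,l}(x)=\mathbb E[Z\mid\mathcal F_{k,l},X_n=x]\quad(k<n),\qquad\zeta^Y_{k,l}(y)=\mathbb E[Z\mid\mathcal F_{k,l},Y_m=y]\quad(l<m).$$
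They are defined by integrating out the remaining points. We write $\zeta$ for either one, and $N$ for the corresponding number $n-k$ or $m-l$ of unrevealed points.

**Lemma B.3.** For $Z=S_s$ and for $Z=D$, we have $\mathbb E|\zeta|_*^2\le Cn/N$.

*Proof.* We treat the source, the target being identical. First let $Z=\langle\sum_j\varphi\rangle$, so that
$$\nabla_{X_i}Z=\Big\langle\nabla_{X_i}\sum_j\varphi\Big\rangle-\frac1\tau\operatorname{Cov}_\tau\Big(\sum_j\varphi,\nabla_{X_i}H_s\Big).$$
The first term has norm at most one. For $\xi\in C_c^\infty$, symmetry gives
$$-\int\zeta\operatorname{div}\xi=\frac1N\sum_{i>k}\mathbb E\Big[\frac\xi f(X_i)\cdot\nabla_{X_i}Z\,\Big|\,\mathcal F_{k,l}\Big].\tag{9}$$

Let $\Xi=\sum_{i>k}(\xi/f)(X_i)\cdot\nabla_{X_i}H_s$. Each summand is the same function of a point and its partner. Lemma B.1 and (5) therefore give
$$\tau^{-1}\mathbb E[\operatorname{Var}_\tau\Xi\mid\mathcal F_{k,l}]\le CN\|\xi\|\,\|\nabla\xi\|.$$
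This holds for every value of the revealed points and every $\xi$. Applying Cauchy–Schwarz in (9), we obtain
$$|\zeta|_*^2\le C+\frac CN\,\mathbb E[\chi(\varphi)\mid\mathcal F_{k,l}].$$
By Lemma B.2, the right side has mean at most $Cn/N$. Letting $\tau\to0$ and using Fatou's lemma proves the claim for $S_s$. Averaging over $s$ proves it for $D$. ∎

The next lemma converts a small duality gap into closeness of partners, in the spirit of Li & Nochetto (2021).

**Lemma B.4.** For every sample point $z$, we have $\mathbb E|\nabla_zD|^2\le Cn^{1-2\kappa}$.

*Proof.* Given $\sigma$, assign the gap $\Gamma_z=c(x,y)+u(x)-v(y)\ge0$ to both points of each matched pair $(x,y)$. Assign the gap $u(z)$ to each unused source point $z$. The sum of the gaps over either sample is at most
$$H_0(\sigma)+\sum_iu(X_i)-\sum_jv(Y_j).$$

The empirical dual potentials can be chosen of the form (1), so they are uniformly Lipschitz and feasible for the population problem. Hence
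$$F_0/m\le\pi c+CW_1(P_n,P)+CW_1(Q_m,Q).$$
Rounding to a grid of mesh $n^{-1/(d+2)}$ shows that both distances have mean at most $Cn^{-1/(d+2)}=Cn^{-8\kappa}$. Also, $H_0(\sigma_s)\le F_0+2m\theta$. By symmetry, $\mathbb E\Gamma_z(\sigma_s)\le Cn^{-8\kappa}$.

Let $\phi=u$ for a source point and $\phi=-v$ for a target point. By (1), for every unit vector $e$ and $t\in(0,1]$,
$$\phi(z+te)\ge\phi(z)-\Gamma_z(\sigma)-t\,e\cdot\nabla_zH_0(\sigma)-t^2/2.$$
Apply this to $\sigma_0$ and $\sigma_\theta$ with opposite directions, and add:
$$t\,\big|e\cdot\big(\nabla_zH_0(\sigma_\theta)-\nabla_zH_0(\sigma_0)\big)\big|\le\big[\phi(z+te)+\phi(z-te)-2\phi(z)+t^2\big]+\Gamma_z(\sigma_0)+\Gamma_z(\sigma_\theta).$$
The bracket is nonnegative, because $\phi+|\cdot|^2/2$ is convex. For a coordinate direction $e$, its integral over a fixed cube containing $\Omega$ telescopes to $O(t^2)$, because $\phi$ is locally Lipschitz. Its mean is therefore at most $Ct^2$.

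Take $t=n^{-4\kappa}$. Since $\nabla_zF_s=\nabla_zH_s(\sigma_s)$ almost surely, we get $\mathbb E|\nabla_zF_\theta-\nabla_zF_0|\le Cn^{-4\kappa}$. The gradients are bounded, so the second moment obeys the same bound. Dividing by $\theta^2$ proves the lemma. ∎

**Lemma B.5.** Let $Z=D$ and $\xi\in C_c^\infty(\Omega;\mathbb R^d)$. Up to errors of $L^1$ norm at most $C\|\xi\|_\infty n^{-\kappa}\sqrt{n/N}$,
$$-\int\zeta^X_{k,l}\operatorname{div}\xi=\beta\,\mathbb E\Big[J\Big(\frac\xi f(x)\cdot(x-y)\Big)+\hat\pi_\theta\Big(\frac\xi f(x)\cdot\nabla_x\varphi\Big)\,\Big|\,\mathcal F_{k,l}\Big],$$
$$-\int\zeta^Y_{k,l}\operatorname{div}\xi=\mathbb E\Big[J\Big(\frac\xi g(y)\cdot(y-x)\Big)+\hat\pi_\theta\Big(\frac\xi g(y)\cdot\nabla_y\varphi\Big)\,\Big|\,\mathcal F_{k,l}\Big].$$

*Proof.* Identity (9) holds for the Lipschitz function $D$. The variables $t_i=(\xi/f)(X_i)\cdot\nabla_{X_i}D$ are exchangeable, so
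$$\mathbb E\Big(\frac1N\sum_{i>k}t_i-\frac1n\sum_{i\le n}t_i\Big)^2\le\frac{2\,\mathbb Et_1^2}N.$$
Lemma B.4 bounds the right side. The full average $n^{-1}\sum_it_i$ equals $\beta$ times the expression inside the first conditional expectation. The target case is the same. ∎

### B.3. The Martingale Bound

Let $Z=D$. Apply Lemmas B.5 and B.2 to $\xi=\eta_\delta(\cdot-z)e$, where $z\in\Omega_{2\delta}$ and $e$ is a coordinate vector. This gives
$$\mathbb E\Big|\int\zeta\operatorname{div}\xi\Big|\le C\delta^{-d-1}(n/N)^{1/2-\kappa}.$$
By Lemmas A.1 and B.3,
$$\mathbb E\|\zeta\|_\circ\le C\sqrt{\delta n/N}+C\delta^{-3d/2-1}(n/N)^{1/2-\kappa}.$$
With $\delta=(N/n)^{\kappa/(3d)}$, the right side is at most $C(n/N)^{1/2-\kappa/(6d)}$. We also know that $\mathbb E\|\zeta\|_\circ^2\le Cn/N$. By Cauchy–Schwarz, with $\kappa'=\kappa/(18d)$,
$$\big(\mathbb E\|\zeta\|_\circ^{3/2}\big)^{2/3}\le C(n/N)^{1/2-\kappa'}.\tag{10}$$

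Now consider any square-integrable statistic that is symmetric in each sample, and reveal the points one at a time. Each increment of its Doob martingale is the current influence function, centered and evaluated at the new point. Its conditional variance is at most $C\|\zeta\|_\circ^2$.

Take a block of at most $K$ consecutive steps within one sample. Let $\zeta^+$ be the influence function at the last step of the block, or at any later state. The influence functions in the block are conditional expectations of $\zeta^+$. By (F3) and Doob's $L^{3/2}$ inequality,
$$\mathbb E\,|\text{sum of the increments in the block}|\le C\sqrt K\,\big(\mathbb E\|\zeta^+\|_\circ^{3/2}\big)^{2/3}.\tag{11}$$

For $D$, group the steps of each sample into blocks $K\le N<2K$, where $K$ is a power of two. By (10) and (11), each block contributes at most $C\sqrt n\,(K/n)^{\kappa'}$. The sum is geometric, so $\mathbb E|D-\mathbb ED|\le C\sqrt n$. Together with (8), this proves Theorem 3.2. ∎

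## C. Proof of Theorem 3.4

We keep the notation of Appendix B and impose Assumption 3.3. The support of $\pi$ is $\{(x,Rx):x\in\operatorname{supp}\rho\}$. The unused mass $P-\beta\rho$ is carried by interior minima of $u$, so $u=0$ and $Rx=x$ on its support. The supports of $\rho$ and $P-\beta\rho$ together cover $\bar{\mathcal X}$.

### C.1. Localization

**Lemma C.1.** Consider deterministic samples with $P_n\to P$ and $Q_m\to Q$ weakly. Consider injections with $H_s(\sigma)\le F_s+1/n$, where $s=s_n\in[0,\theta]$. Then
$$\max_j|X_{\sigma(j)}-TY_j|\to0,\qquad\max_{i\text{ unused}}u(X_i)\to0,$$
where an empty maximum is zero.

*Proof.* By (F4), every point of $\operatorname{supp}\pi$ is a limit of matched pairs. Likewise, every point of $\operatorname{supp}(P-\beta\rho)$ is a limit of unused points. Reassigning a fixed number of targets can lower $H_0$ by at most $o(1)$.

Let $(x,y)$ be a subsequential limit of matched pairs. For $x'\in\operatorname{supp}\rho$, swapping partners gives $(x-x')\cdot(y-Rx')\ge0$. For $x'\in\operatorname{supp}(P-\beta\rho)$, reassigning $y$ to $x'$ gives $|x-y|\le|x'-y|$. This implies the same inequality, since $Rx'=x'$. The inequality thus holds for all $x'\in\bar{\mathcal X}$.

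Take $x'=(x+Ty)/2$. Then $(x'-Ty)\cdot(R(Ty)-Rx')\ge0$, and strong monotonicity forces $x=Ty$. This proves the first claim.

Suppose that unused points accumulate at $x_0$ with $u(x_0)>0$. Then $\beta<1$, so $u$ has a zero in $\bar{\mathcal X}$. Choose equally spaced points $x_0,\dots,x_L$ on a segment in $\mathcal U$ with $u(x_L)=u(x_0)/2$. For $r\ge1$, the pair $(x_r,Rx_r)$ is a limit of matched pairs. Reassign each $Rx_r$ to $x_{r-1}$. The limiting change in cost is
$$\sum_{r=1}^L\Big((x_r-x_{r-1})\cdot\nabla u(x_r)+\tfrac12|x_r-x_{r-1}|^2\Big).$$
This tends to $-u(x_0)/2$ as $L\to\infty$. It is therefore negative for some fixed $L$, a contradiction. ∎

Let $\mathcal D$ be the separable space of functions $\psi$ on $\bar{\mathcal X}\times\bar{\mathcal Y}$ for which $\psi$ and $\nabla_x\psi$ are continuous, with norm $\|\psi\|_\infty+\|\nabla_x\psi\|_\infty$.

**Lemma C.2.**

1. If $a\in C^1(\bar{\mathcal X})$ has support in $\mathcal U$, then $\mathbb E|Ja|\to0$.
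2. If $\psi\in\mathcal D$, then $\limsup_n\mathbb E|J\psi|\le C\|\nabla_x\psi\|_{L^2(\pi)}$.

*Proof.* By Lemma C.1, there is a weak neighborhood of $(P,Q)$ with the following property. If $(P_n,Q_m)$ lies in it and $n$ is large, then both $\sigma_0$ and $\sigma_\theta$ use all source points in $\operatorname{supp}a$. In that case, $Ja=0$. By Hoeffding's inequality, the complementary event has exponentially small probability. Since $|Ja|\le2\|a\|_\infty/\theta$, the first claim follows.

For the second claim, we use (6) and (7). Take arbitrary sequences $s_n\in[0,\theta]$ and $\tau_n\le n^{-3}$. Fix all points except $Y_m=y$, and assume that their empirical measures converge, as they do almost surely.

The Gibbs probability of $\{H_s>F_s+1/n\}$ is at most $n!\,e^{-1/(n\tau)}=o(\tau)$. Off this event, Lemma C.1 shows that $X_{\sigma(m)}-Ty\to0$, uniformly in $y\in\bar{\mathcal Y}$. Put $h(y)=|\nabla_x\psi(Ty,y)|^2$. Using two copies of $\sigma$ and (3), we obtain, uniformly in $y$,
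$$\tau^{-1}\operatorname{Var}_\tau\psi(X_{\sigma(m)},y)\le4\big(h(y)+o(1)\big)\Lambda(y)+o(1),\qquad G(y)\to y-Ty.$$

Let $\tilde h\ge h$ be smooth. Multiply (4) by $\tilde h$, integrate by parts, pass to the limit, and integrate back. Since $T$ is Lipschitz,
$$\limsup_n\int_{\mathcal Y}\tilde h\Lambda\le\int_{\mathcal Y}\tilde h\,(d+\operatorname{div}T)\le C\int_{\mathcal Y}\tilde h.$$
Let $\tilde h\to h$ uniformly. The first bound in (5) permits averaging over the other points by the reverse Fatou lemma. Thus $\limsup_n\mathbb E\chi(\psi)/n\le C\int h\,dQ$, as required. ∎

### C.2. The Region with Spare Mass

Fix $\varepsilon\in(0,\beta)$. Set $k=n-\lceil\varepsilon n\rceil$ and $l=m-\lceil\varepsilon n\rceil$. Let $\zeta^X$ and $\zeta^Y$ be the influence functions of $D$ at $(k,l)$, shifted to have Lebesgue mean zero. By Lemmas B.3 and A.1, their squared norms have mean at most $C/\varepsilon$.

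For $\beta'<1$, let $\rho_{\beta'}$ be the source marginal of the population plan with parameter $\beta'$. For continuous $b$ on $\bar{\mathcal X}$, put
$$r_{\beta'}=1-\frac{\beta'\rho_{\beta'}}f,\qquad h_{\beta',b}=r_{\beta'}\Big(b-\frac{\int r_{\beta'}b}{\int r_{\beta'}}\Big).$$

**Lemma C.3.** If $0<\varepsilon'\le\varepsilon$ and $\beta'=\beta/(1-\varepsilon')<1$, then $\mathbb E|\int h_{\beta',b}\,\zeta^X|\to0$.

*Proof.* Take any sequence $s=s_n\in[0,\theta]$, and let $k'=n-\lceil\varepsilon'n\rceil$. Let $E$ be the set of $x\in\mathcal X$ whose addition to $X_1,\dots,X_{k'}$ does not lower the optimal $c_s$-cost. This set depends only on $\mathcal F_{k',m}$.

Let $\zeta'$ be the source influence function of $S_s$ at $(k',m)$. By Lemma A.2 and uniqueness, a point $X_n\in E$ is almost surely unused in the full sample. Hence $\zeta'$ is constant almost everywhere on $E$.

By the same argument, $X_{k'+1}$ and $X_{k'+2}$ both lie in $E$ exactly when both are unused in the problem with $k'+2$ sources. The analogous statement holds for one added point. By exchangeability and (F4), for every continuous $b'$, the first two moments of $\int_Eb'\,dP$ converge to $\int b'r_{\beta'}\,dP$ and to its square. Thus $1_E\to r_{\beta'}$ weakly in $L^2$, in probability.

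Let $h_n=1_E(b-b_E)$, where $b_E$ is the Lebesgue mean of $b$ over $E$, and let $h_n=0$ if $E$ is null. Then $\int h_n\zeta'=0$. The field $\xi_n=\mathcal B(h_{\beta',b}-h_n)$ is bounded in $H_0^1$. By the compactness of $H_0^1\subset L^2$, we have $\|\xi_n\|\to0$ in probability. Hence, by Lemma B.3 and Cauchy–Schwarz,
$$\mathbb E\Big|\int h_{\beta',b}\,\zeta'\Big|\le\mathbb E\Big[|\zeta'|_*\big(\|\xi_n\|\,\|\nabla\xi_n\|\big)^{1/2}\Big]\to0.$$
The convergence is uniform in $s$, since the sequence was arbitrary. Averaging over $s$ and conditioning on $\mathcal F_{k,l}$ proves the lemma. ∎

### C.3. Identification of the Influence Functions

**Lemma C.4.** For fixed $\varepsilon$, we have $\mathbb E\|\zeta^X-A\|_\circ^{3/2}\to0$ and $\mathbb E\|\zeta^Y-B\|_\circ^{3/2}\to0$.

*Proof.* Let $\omega_n$ be arbitrary $\mathcal F_{k,l}$-measurable variables with $|\omega_n|\le1$. Every subsequence has a further subsequence along which $\mathbb E\omega_n\to\lambda$ and, weakly in $L^2$,
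$$\mathbb E[\omega_n\zeta^X]\to\tilde A,\qquad\mathbb E[\omega_n\zeta^Y]\to\tilde B.$$
By Lemma B.2 and separability, we may also assume that $\mathbb E[\omega_nJ\psi]$ converges for all $\psi\in\mathcal D$. By Lemma C.2 and the Riesz representation theorem, there is $W\in L^2(\rho;\mathbb R^d)$ with
$$\lim_n\mathbb E[\omega_nJ\psi]=\int\nabla_x\psi(x,Rx)\cdot W\,d\rho,\qquad\int\nabla a\cdot W\,d\rho=0\quad\text{for all }a\in\mathcal H.\tag{12}$$
Below, derivatives of $\varphi$ are evaluated on the graph of $R$.

*The target equation.* Multiply the identities of Lemma B.5 by $\omega_n$, take expectations, and pass to the limit using (12) and (F4). The target identity gives
$$\nabla\tilde B=\lambda\nabla_y\varphi-W\circ T.\tag{13}$$

*The source equation.* Put $\bar\xi=\xi/f$. Since $x-Rx=-\nabla u$, we have, almost everywhere,
$$\nabla_x\big(\bar\xi(x)\cdot(x-y)\big)\big|_{y=Rx}=M\bar\xi-\nabla(\bar\xi\cdot\nabla u).$$
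The function $\bar\xi\cdot\nabla u$ is Lipschitz and vanishes outside $\mathcal U$. Truncating its small values and mollifying shows that it belongs to $\mathcal H$. By (12), it makes no contribution. The source identity therefore gives
$$f\,\nabla\tilde A=\beta\rho\,(MW+\lambda\nabla_x\varphi).\tag{14}$$
In particular, $\tilde A\in H^1(\mathcal X)$.

*The boundary condition.* Suppose that $\beta<1$. By Lemma C.3, $\int h_{\beta',b}\tilde A=0$. As $\beta'\downarrow\beta$, (F4) shows that the bounded functions $r_{\beta'}$ converge weakly in $L^2$ to $r_\beta$. Hence $\int h_{\beta,b}\tilde A=0$ for all continuous $b$, which means that $\tilde A$ is constant almost everywhere on $\mathcal N$. After subtracting this constant, Assumption 3.3 gives $\tilde A\in\mathcal H$. For $\beta=1$, this membership is automatic.

*Uniqueness.* We have $\nabla\tilde A=0$ almost everywhere on $\mathcal N$, and $\beta\rho=f$ elsewhere. So (14) implies
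$$W=M^{-1}(\nabla\tilde A-\lambda\nabla_x\varphi)\qquad\rho\text{-almost everywhere}.$$
Insert this in (12). Gradients of functions in $\mathcal H$ vanish almost everywhere on $\mathcal N$, so we may replace $\rho$ by $P/\beta$ there. The result is (2) for $\lambda\varphi$. Thus $\tilde A=\lambda A$ up to a constant. Since $DT=M^{-1}\circ T$, (13) and the chain rule give $\tilde B=\lambda B$ up to a constant.

*Convergence.* For a mean-zero $h\in L^2(\mathcal X)$, choose $\omega_n=\operatorname{sign}\int h(\zeta^X-A)$. We conclude that $\mathbb E|\int h(\zeta^X-A)|\to0$. Apply this with $h$ equal to each component of $\nabla\eta_\delta(\cdot-z)$. Lemmas A.1 and B.3, together with dominated convergence in $z$, give
$$\limsup_n\mathbb E\|\zeta^X-A\|_\circ\le C\sqrt\delta\,\big(\varepsilon^{-1/2}+|A|_*\big).$$
Let $\delta\to0$. The second moments are bounded, so the moment of order $3/2$ also tends to zero. The same argument applies to $\zeta^Y$. ∎

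### C.4. Completion of the Proof

Let $Z=D-\sum_iA(X_i)-\sum_jB(Y_j)$. Up to constants, its influence functions are those of $D$, minus $A$ or $B$. Reveal the first $k$ sources, then the first $l$ targets, then the remaining sources, and finally the remaining targets.

By (11) and Lemma C.4, the first two stages contribute $o(\sqrt n)$ in $L^1$. Split the last two stages into dyadic blocks as in Appendix B.3. By (10) and (11), they contribute at most $C\varepsilon^{\kappa'}\sqrt n$ for large $n$. Since $\varepsilon$ is arbitrary, $\mathbb E|Z-\mathbb EZ|=o(\sqrt n)$. By (8), this proves $\mathbb E|e_n(\varphi)|\to0$. The Gaussian limit follows from the classical central limit theorem.

For the uniform statement, note that $e_n$ is linear and that $\mathbb E|e_n(\varphi)|\le C\|\varphi\|_{C^2}$, by Theorem 3.2 and (2). Multiply $\varphi$ by a fixed cutoff and expand it in a Fourier series on a large cube, taking the versions of $A$ and $B$ given by this series. If $\|\varphi\|_{C^{2d+3}}\le1$, the coefficient of frequency $\nu\in\mathbb Z^{2d}$ is at most $C(1+|\nu|)^{-2d-3}$. The remainder of that Fourier mode has $L^1$ norm at most $C(1+|\nu|)^2$ and tends to zero. Dominated convergence completes the proof. ∎

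## D. Proof of Theorem 3.5

**First case.** Here $\pi\varphi=\int\varphi(y,y)\,dQ$. Let $F^-$ be the optimal cost without $Y_m$, and put $\phi(y)=\mathbb E[F_0-F^-\mid Y_m=y]$. Then
$$c(X_{\sigma(m)},Y_m)\le F_0-F^-\le C,\qquad\nabla\phi(y)=\mathbb E[y-X_{\sigma(m)}\mid Y_m=y].$$
A Taylor expansion and an integration by parts give
$$|\mathbb E\hat\pi\varphi-\pi\varphi|\le\Big|\int_{\mathcal Y}g\,\nabla_x\varphi(y,y)\cdot\nabla\phi\Big|+C\sup\phi\le C\sup\phi.$$

Let $\delta=(K\log n/n)^{1/d}$ for a large constant $K$. Partition $\bar{\mathcal Y}$ into the Voronoi cells of a maximal $\delta$-separated set. They have diameter at most $2\delta$ and volume at least $\delta^d/C$. By Chernoff's bound, the following holds with probability at least $1-1/n$, wherever $Y_m$ is placed: each cell contains at least $1+\gamma/2$ times as many sources as targets.

On this event, take optimal dual variables $u_i\ge0$ and $v_j$. They satisfy $v_j-u_i\le c(X_i,Y_j)$, with equality on matched pairs, and $u_i=0$ for unused sources. Let $t\ge0$. If $v_j>t+2\delta^2$, then every source in the cell of $Y_j$ has $u_i>t$. Each such source is therefore matched to a target with $v_{j'}>t$. Hence
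$$\#\{j:v_j>t\}\ge(1+\gamma/2)\,\#\{j:v_j>t+2\delta^2\}.$$
Iterating gives $\max_jv_j\le C\delta^2\log n$. Weak duality gives $F_0-F^-\le v_m$. Thus $\sup\phi\le C\delta^2\log n+C/n$, as required.

**Second case.** Let $b(y)=\nabla_x\varphi(Ty,y)-\nabla A(Ty)$. Then
$$\varphi(x,y)=A(x)+B(y)+b(y)\cdot(x-Ty)+O(|x-Ty|^2).$$
Under $\mathbb E\hat\pi$, the first two terms integrate to $\pi\varphi$.

The field $\mathbb E[X_{\sigma(m)}\mid Y_m=y]-Ty$ is the gradient of the Lipschitz function $\phi(y)=v(y)-\mathbb E[F_0\mid Y_m=y]$. So the third term integrates to $\int b\cdot\nabla\phi\,dQ$. This is zero, by (2) with $a=\phi\circ R$.

For the last term, we argue as in Manole et al. (2024). The optimal matching minimizes the sum of the gaps $c(x,y)+u(x)-v(y)$. By Assumption 3.3, each gap is comparable to $|x-Ty|^2$. Hence
$$\mathbb E\int|x-Ty|^2\,d\hat\pi\le C\,\mathbb EW_2^2(P_n,T_\#Q_n)\le C\,\mathbb EW_2^2(P_n,P).$$
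For a positive Hölder density on a convex body, the last expectation is $O(n^{-1})$ for $d=1$, $O(n^{-1}\log n)$ for $d=2$, and $O(n^{-2/d})$ for $d\ge3$ (see del Barrio et al., 2025, Theorem 1.1). ∎

## E. Proof of Corollary 4.1

By (F4), $\sum_ip_ih(X_i)\to\int h\,d\rho$ in $L^1$ for continuous $h$. Since $p_i\le1/(\beta n)$, approximation in $L^1(P)$ extends this to all bounded measurable $h$. In particular, $\mathbb E\hat L\to\int\bar\ell\,d\rho$.

Write
$$\sqrt m\,(\hat L-\mathbb E\hat L)=\sqrt m\,(\hat\pi\bar\ell-\mathbb E\hat\pi\bar\ell)+\sqrt m\sum_ip_i\big(L_i-\bar\ell(X_i)\big).$$
Given all features, the last term is a sum of independent centered variables bounded by $m^{-1/2}$. Its conditional variance converges in probability to $\int\operatorname{Var}(L_1\mid X_1=x)\,d\rho$. Its conditional characteristic function therefore converges in probability to that of the corresponding Gaussian law. Together with Theorem 3.4, this proves the first limit.

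Under the additional assumptions, $\rho=Q$, $A=0$ and $B=\bar\ell$. By the law of total variance, the limiting variance is that of the target loss. The quantity $\sum_ip_i(L_i-\hat L)^2$ converges to it in probability, by the first paragraph and a conditional Chebyshev inequality. Finally, $\int\bar\ell\,dQ=L_Q(w)$, and Theorem 3.5 gives $\sqrt m\,(\mathbb E\hat L-L_Q(w))\to0$ for $d\le3$. Slutsky's lemma completes the proof. ∎
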